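# GRAPHON CROSS-VALIDATION: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation with random imputation is an inexpensive way to tune graphon estimators. The main theorem of Cheng et al. (2026) asserts that, under a stability condition, its score tracks the estimation error up to a model-free constant. In this article, we show that the theorem is false as stated, so no proof at full strength exists. For a linear graphon and an estimator that satisfies the condition deterministically, the discrepancy converges to $1/48$. We recover the asserted rate under a corrected condition, using one conditional variance bound and the Cauchy–Schwarz inequality. We also prove bounds under the original condition, including the optimal rate when it holds in expectation.

## 1 INTRODUCTION

Graphon estimators depend on tuning parameters that must be chosen from a single observed network. Edge cross-validation (Li et al., 2020) holds out node pairs and restores them by matrix completion. Cheng et al. (2026) instead fill the held-out pairs with Bernoulli draws and correct the fitted probabilities by an affine map. Their Theorem 1 states that the resulting score approximates the loss of the full-sample estimate, up to a constant, whenever imputing a fold changes the estimate little in Frobenius norm. Their proof expands a variance into covariances over all pairs of node pairs.

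Closely related questions arise in image denoising. Batson and Royer (2019) show that the expected score of a masked predictor equals its own risk plus the noise variance, and they stress that a denoiser differs from its masked version. Xie et al. (2020) measure this difference on the masked coordinates. We use the same measure for networks.

Our tools also have precedents. Conditioning on one training sample at a time is standard in cross-fitting (Chernozhukov et al., 2018), and Chaudhuri and Chatterjee (2022) combine it with normalized noise terms in signal denoising. Controlling dependence between folds through stability goes back to Rogers and Wagner (1978); see also Bousquet and Elisseeff (2002) and Bayle et al. (2020). Applying Bayes' rule to a perturbed network is the idea behind Bernoulli data fission (Leiner et al., 2025; Wang and Wang, 2026). On the negative side, Aghbalou et al. (2023) show that stability need not remove the bias of cross-validation with a fixed number of folds. The failure exhibited here persists as the number of folds grows.

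The obstacle is that a Frobenius bound averages over the whole matrix, whereas each fit is scored only on its imputed entries. Nearly all of the change in the fit can occur on those entries. **We therefore disprove the published theorem and prove corrected versions of it.** Theorem 1 retains its conclusion and changes its hypothesis. Theorem 2 starts from its hypothesis and gives valid rates. Theorem 3 supplies the counterexamples. The proofs use no result of Cheng et al. (2026).

## 2 MODEL SETUP

Let $f:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $\mu_1,\dots,\mu_n$ be independent uniform variables on $[0,1]$. Index the $N=n(n-1)/2$ node pairs by $e=(i,j)$ with $i<j$. Given $\mu=(\mu_i)$, the adjacency matrix $\mathbf A$ has entries

$$a_e\overset{\rm ind}{\sim}\mathrm{Ber}(p_e),\qquad p_e=f(\mu_i,\mu_j).$$

We identify symmetric matrices with vectors indexed by node pairs and write

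$$\langle x,y\rangle=\frac1N\sum_e x_ey_e,\qquad \|x\|^2=\langle x,x\rangle .$$

A model $M$ in a candidate pool $\mathcal M$ maps $\mathbf A$ to an estimate $\hat p=\hat{\mathbf P}(M|\mathbf A)\in[0,1]^N$. Its loss and the noise level are

$$L(M)=\|\hat p-p\|^2,\qquad \Lambda=\frac1N\sum_e p_e(1-p_e).$$

Diagonal entries are omitted. Including them would change $L(M)$ by at most $1/(n-1)$, which is within the asserted rate. We drop the argument $M$ when it is clear.

## 3 CROSS-VALIDATION WITH RANDOM IMPUTATION

We recall the procedure of Cheng et al. (2026). Let $4\le K\le N$. Independently of the network, partition the node pairs uniformly at random into folds $\mathcal S_1,\dots,\mathcal S_K$, whose prescribed sizes differ by at most one. Then $w_k=|\mathcal S_k|/N\le 2/K\le 1/2$.

The training matrix $\mathbf A^{[-k]}$ replaces each $a_e$ with $e\in\mathcal S_k$ by an independent draw $b_e\sim\mathrm{Ber}(\theta)$. The corrected fit is

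$$\hat p^{[k]}=\frac{\hat{\mathbf P}(M|\mathbf A^{[-k]})-w_k\theta}{1-w_k}\in[-1,2]^N. \tag{1}$$

Our theorems hold whether or not (1) is truncated to $[0,1]$. Collect the held-out predictions in one vector $\tilde p$, with $\tilde p_e=\hat p^{[k]}_e$ for $e\in\mathcal S_k$. The validation score and its discrepancy are

$$V_K(M)=\|\tilde p-a\|^2,\qquad \Delta_K(M)=V_K(M)-L(M)-\Lambda .$$

The effect of imputation can be measured on the whole matrix or on the held-out entries:

$$Q_K(M)=\max_k\|\hat p^{[k]}-\hat p\|^2,\qquad D_K(M)=\|\tilde p-\hat p\|^2 .$$

Both are computable from the data, and truncation increases neither. They satisfy

$$D_K\le\sum_k\|\hat p^{[k]}-\hat p\|^2\le KQ_K. \tag{2}$$

The following lemma needs no stability assumption.

**Lemma 1.** *There are random variables $W$, not depending on $M$, and $Z=Z(M)\ge0$, with $\mathbb EW^2\le 1/(4N)$ and $\mathbb EZ^2\le K/(4N)$, such that*

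$$|\Delta_K-W|\le\big(\sqrt{D_K}+2Z\big)\big(2\sqrt L+\sqrt{D_K}\big). \tag{3}$$

All proofs are collected in the Appendix.

## 4 THEORETICAL JUSTIFICATION

Throughout, $n\to\infty$ and $K=K_n\to\infty$. Fix $\alpha>0$ and put

$$r_{n,K}=\frac1n\vee\frac1{K^{(1+\alpha)/2}}\vee\frac1{K^\alpha}.$$

The published theorem asserts that $\Delta_K(M)=O_p(r_{n,K})$ under the following condition.

**Condition 1** (Cheng et al., 2026)**.** *For every $M\in\mathcal M$, $Q_K(M)=O_p(K^{-\alpha})$.*

Section 5 refutes this assertion for every $\alpha>0$. To repair it, we impose stability on the entries that are scored and add a requirement on accuracy.

**Condition 2.** *For every $M\in\mathcal M$, $D_K(M)=O_p(K^{-\alpha})$ and $L(M)=O_p(K^{-\min(\alpha,1)})$.*

**Theorem 1.** *Assume Condition 2. If $\alpha<1$, assume also that $K=O(n)$. Then*

$$V_K(M)-L(M)-\Lambda=O_p\left(\frac1n\vee\frac1{K^{(1+\alpha)/2}}\vee\frac1{K^\alpha}\right).$$

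The choice $K=n/5$ of Cheng et al. (2026) is allowed. So is their example of the averaging estimator on an Erdős–Rényi graph. There each $\hat p^{[k]}-\hat p$ is a constant vector, so $D_K\le Q_K$. Since also $L=O_p(1/N)$, Condition 1 implies Condition 2 in that example.

In general, Condition 1 yields the following.

**Theorem 2.** *Assume Condition 1.*

*(i) Without further assumptions, $\Delta_K(M)=O_p\big(\frac{\sqrt K}{n}\vee K^{(1-\alpha)/2}\big)$.*

*(ii) If $\mathbb EQ_K(M)=O(K^{-\alpha})$, then $\Delta_K(M)=O_p\big(\frac1n\vee K^{(1-\alpha)/2}\big)$.*

*(iii) If $K=O(n)$, and $\theta$ and all values of $f$ lie in $[c,1-c]$ for a fixed $c>0$, then $\Delta_K(M)=O_p\big(\frac1n\vee K^{-\alpha}\vee L(M)\big)$.*

Both theorems are uniform in $M$, in that the constants in the conclusions depend only on those in the hypotheses. For a pool of bounded size, a union bound makes the conclusions hold simultaneously for all candidates.

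Lemma 1 also gives a selection guarantee for such a pool. Suppose that $D_K(M)+K/n^2=o_p(L(M))$ for each candidate. Dividing (3) by $L(M)$ gives

$$V_K(M)-\Lambda-W=L(M)(1+o_p(1)).$$

Since $\Lambda+W$ does not depend on $M$, the minimizer $M_V$ of the score satisfies $L(M_V)/\min_ML(M)\to1$ in probability.

## 5 CASE STUDY: FAILURE OF THE PUBLISHED THEOREM

For $t\in[0,1]$, let $M^{(t)}$ be the shrinkage estimator

$$\hat p_e=ta_e+(1-t)/2 .$$

**Theorem 3.** *Let $\theta=1/2$ and $\tau=\iint(f-1/2)^2$. For all $n$ and $K$ and every realization,*

$$Q_K(M^{(t)})\le 6t^2/K,\qquad D_K(M^{(t)})\le 9t^2/4 .$$

*For any sequence $t=t_n\in(0,1]$,*

$$\Delta_K(M^{(t)})/t\overset{p}{\to}2\tau .$$

*For fixed $t\in[0,1]$, we have $V_K(M^{(t)})\overset p\to(1+t^2)/4$ and $L(M^{(t)})\overset p\to t^2/4-2t\tau+\tau$.*

Unless stated otherwise, we take $f(x,y)=(1+x+y)/4$. This graphon is smooth, has values in $[1/4,3/4]$, has density $1/2=\theta$, and gives $\tau=1/96$.

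### 5.1 CONDITION 1 IS NOT SUFFICIENT

Take $t=1$, so that the estimate is $\mathbf A$ itself. Since $Q_K\le6/K$, Condition 1 holds for every $\alpha\le1$. Nevertheless,

$$V_K-L-\Lambda\ \overset p\to\ \frac12-\frac{23}{96}-\frac{23}{96}=\frac1{48},$$

whereas $r_{n,K}\to0$. This disproves the published theorem, however $K$ grows with $n$. Estimating $\theta$ from the training pairs does not help (Section S.2).

For $\alpha>1$, take $t=K^{(1-\alpha)/2}$. Then $Q_K\le6K^{-\alpha}$ and

$$\Delta_K=\big(1/48+o_p(1)\big)K^{(1-\alpha)/2}. \tag{4}$$

With $K\asymp n^{1/\alpha}$, this exceeds $r_{n,K}$ by a factor of order $K$.

Model selection can fail too. In the pool $\{M^{(0)},M^{(1/24)}\}$, the score selects $M^{(0)}$ with probability tending to one. Yet $L(M^{(0)})/L(M^{(1/24)})\overset p\to24/23$.

The published proof breaks in display (12), within its Lemma S.3. That display first bounds $|x^2-y^2|$ by $(x-y)^2$, losing the cross term $2y(x-y)$. It then bounds $\mathbb ED_K$ by $\mathbb EQ_K$, losing the factor $K$ in (2).

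### 5.2 SHARPNESS OF THE CORRECTED RESULTS

Neither half of Condition 2 can be dropped from Theorem 1, even if Condition 1 is added. To see this, let $\alpha=1$ and $K\asymp n$, so that $r_{n,K}\asymp1/n$.

- With $f\equiv0$ and $t=1$, we have $L=0$, but $\Delta_K\overset p\to1/2$.
- With the linear graphon and $t=K^{-1/2}$, we have $D_K=O(1/K)$, but $\Delta_K$ has order $n^{-1/2}$.

The rate in Theorem 2(ii) is optimal for every $\alpha\ge1$. Its second term is attained in (4), which also holds at $\alpha=1$. For its first term, take $f\equiv1/2$ and the constant estimator $\hat p\equiv\theta\ne1/2$. Then $Q_K=0$, and $\Delta_K=(1-2\theta)N^{-1}\sum_e(a_e-1/2)$ has exact order $1/n$ by the central limit theorem.

Equation (4) likewise shows that Theorem 2(i) is optimal when $\alpha\ge1$ and $K^\alpha=O(n^2)$. For $\alpha\le1$, the example $t=1$ shows that Condition 1 gives nothing beyond the trivial bound $O(1)$. It also shows that $L(M)$ cannot be removed from Theorem 2(iii).

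## 6 CONCLUSIONS AND DISCUSSIONS

Condition 1 does not make the validation score asymptotically parallel to the estimation error. The asserted rate does hold for accurate estimators that are stable on the held-out entries, and its proof then requires no covariance calculation. In practice, $D_K$ is the relevant diagnostic, and it uses the same fits as $Q_K$.

The accuracy requirement in Condition 2 is demanding when $K$ is large, although inequality (3) applies without it. We have not verified Condition 2 for the estimators in the experiments of Cheng et al. (2026), and our counterexamples do not contradict those experiments.

# Appendix

## S.1 PROOF

### S.1.1 PROOF OF LEMMA 1

*Proof.* Put $\xi=a-p$, $W=\|\xi\|^2-\Lambda$, $L_K=\|\tilde p-p\|^2$ and $T=\langle\tilde p-p,\xi\rangle$. Expanding $V_K=\|(\tilde p-p)-\xi\|^2$ gives

$$\Delta_K=W+(L_K-L)-2T. \tag{5}$$

Given $\mu$, the variable $W$ is a centered average of $N$ independent $[0,1]$-valued variables, so $\mathbb EW^2\le1/(4N)$. The triangle inequality gives $|\sqrt{L_K}-\sqrt L|\le\sqrt{D_K}$, and hence

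$$|L_K-L|\le\sqrt{D_K}\big(2\sqrt L+\sqrt{D_K}\big). \tag{6}$$

Next write $T=\sum_kT_k$ and $L_K=\sum_k\ell_k$, where

$$T_k=\frac1N\sum_{e\in\mathcal S_k}(\hat p^{[k]}_e-p_e)\xi_e,\qquad \ell_k=\frac1N\sum_{e\in\mathcal S_k}(\hat p^{[k]}_e-p_e)^2 .$$

Let $\mathcal F_k$ be generated by $\mu$, the partition and $\mathbf A^{[-k]}$. Given $\mathcal F_k$, the vector $\hat p^{[k]}-p$ is fixed, and the $\xi_e$ with $e\in\mathcal S_k$ are independent and centered, with variances at most $1/4$. Therefore

$$\mathbb E(T_k\mid\mathcal F_k)=0,\qquad \mathbb E(T_k^2\mid\mathcal F_k)\le\frac{\ell_k}{4N}. \tag{7}$$

Define $Z=(\sum_kT_k^2/\ell_k)^{1/2}$, with $0/0=0$. Since $\ell_k$ is $\mathcal F_k$-measurable, (7) gives $\mathbb EZ^2\le K/(4N)$. By the Cauchy–Schwarz inequality,

$$|T|\le Z\sqrt{L_K}\le Z\big(\sqrt L+\sqrt{D_K}\big).$$

Substituting this and (6) into (5) proves (3). $\square$

### S.1.2 PROOF OF THEOREM 1

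*Proof.* Let $\beta=\min(\alpha,1)$. Markov's inequality gives $W=O_p(1/n)$ and $Z=O_p(\sqrt K/n)$. By (3) and Condition 2,

$$\Delta_K=O_p\left(\frac1n+K^{-(\alpha+\beta)/2}+\frac{K^{(1-\beta)/2}}n\right).$$

The middle term equals $K^{-(1+\alpha)/2}\vee K^{-\alpha}$. The last term equals $1/n$ if $\alpha\ge1$, and it is $O(K^{-(1+\alpha)/2})$ if $\alpha<1$ and $K=O(n)$. $\square$

### S.1.3 PROOF OF THEOREM 2

*Proof of (i).* Since $L\le1$ and $D_K\le4$, inequalities (2) and (3) give $|\Delta_K|\le|W|+4\sqrt{KQ_K}+8Z$. The three terms are $O_p(1/n)$, $O_p(K^{(1-\alpha)/2})$ and $O_p(\sqrt K/n)$. $\square$

*Proof of (ii).* We compare $T$ with its full-sample analogue $T'=\langle\hat p-p,\xi\rangle$. For each $k$, we have $T'=T_k+U_k+R_k$, where

$$U_k=\frac1N\sum_{e\notin\mathcal S_k}(\hat p^{[k]}_e-p_e)\xi_e,\qquad R_k=\langle\hat p-\hat p^{[k]},\xi\rangle .$$

The variable $U_k$ is $\mathcal F_k$-measurable, so $\mathbb E(T_kU_k)=0$ by (7). As $\|\xi\|\le1$, we have $R_k^2\le Q_K$ and $(T-T')^2\le D_K\le KQ_K$. As $L_K\le4$, (7) gives $\sum_k\mathbb ET_k^2\le1/N$. Thus

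$$2\,\mathbb E(TT')=\sum_k\mathbb E(2T_k^2+2T_kR_k)\le\sum_k\mathbb E(3T_k^2+R_k^2)\le\frac3N+K\,\mathbb EQ_K .$$

Since $T^2\le2TT'+(T-T')^2$, it follows that $\mathbb ET^2\le3/N+2K\,\mathbb EQ_K$. Also, $|L_K-L|\le4\sqrt{KQ_K}$ by (2) and (6). Hence (5) gives $\mathbb E\Delta_K^2=O(n^{-2}+K^{1-\alpha})$, and Markov's inequality completes the proof. $\square$

*Proof of (iii).* We first show that the training matrix reveals little about which pairs were imputed. Fix $k$, and let $\mathcal G_k$ be generated by $\mu$ and $\mathbf A^{[-k]}$, without the partition. By Bayes' rule, for sets $S$ of size $w_kN$,

$$P(\mathcal S_k=S\mid\mathcal G_k)\propto\prod_{e\in S}\rho_e,\qquad 
\rho_e=\begin{cases}\theta/p_e&\text{if }\mathbf A^{[-k]}_e=1,\\ (1-\theta)/(1-p_e)&\text{otherwise.}\end{cases}$$

Each $\rho_e$ lies in $[c,1/c]$. Let $\pi_e=P(e\in\mathcal S_k\mid\mathcal G_k)$. Interchanging $e$ and $e'$ maps the sets containing $e$ bijectively onto those containing $e'$, and it changes each weight by a factor in $[c^2,c^{-2}]$. Hence $\pi_e\le c^{-2}\pi_{e'}$. Averaging over $e'$ gives $\pi_e\le c^{-2}w_k$.

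The vector $\hat p^{[k]}-p$ is $\mathcal G_k$-measurable, so

$$\mathbb E(\ell_k\mid\mathcal G_k)=\frac1N\sum_e\pi_e(\hat p^{[k]}_e-p_e)^2\le c^{-2}w_k\|\hat p^{[k]}-p\|^2 .$$

Consequently $Y=\sum_k\ell_k/\|\hat p^{[k]}-p\|^2$, with $0/0=0$, satisfies $\mathbb EY\le c^{-2}$. Moreover,

$$L_K\le Y\max_k\|\hat p^{[k]}-p\|^2\le2Y(L+Q_K).$$

It follows that $D_K\le2L_K+2L=O_p(L+K^{-\alpha})$. The right side of (3) is at most a constant times $D_K+L+Z^2$. Since $W=O_p(1/n)$ and $Z^2=O_p(K/n^2)=O_p(1/n)$, the claim follows. $\square$

### S.1.4 PROOF OF THEOREM 3

*Proof.* With $\theta=1/2$, formula (1) becomes

$$\hat p^{[k]}_e=\tfrac12+s_k\big(\mathbf A^{[-k]}_e-\tfrac12\big),$$

where $s_k=t/(1-w_k)$ without truncation and $s_k=\min\{1,t/(1-w_k)\}$ with truncation. In both cases,

$$0\le s_k-t\le2tw_k\le t. \tag{8}$$

Thus $|\hat p^{[k]}_e-\hat p_e|$ is at most $3t/2$ on $\mathcal S_k$ and at most $tw_k$ elsewhere. This gives $D_K\le9t^2/4$ and

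$$Q_K\le\max_k t^2\big(\tfrac94w_k+w_k^2\big)\le 6t^2/K .$$

Now put $x=a-\frac12$, $u=p-\frac12$ and $z=\tilde p-\frac12$. Since $x_e^2=1/4$ for every $e$,

$$V_K=\tfrac14+\|z\|^2-2\langle z,x\rangle,\qquad L=\tfrac{t^2}4-2t\langle x,u\rangle+\|u\|^2,\qquad \Lambda=\tfrac14-\|u\|^2. \tag{9}$$

Subtracting, we obtain

$$\Delta_K=\big(\|z\|^2-\tfrac{t^2}4\big)-2\langle z,x\rangle+2t\langle x,u\rangle. \tag{10}$$

We treat the three terms in turn.

1. On $\mathcal S_k$ we have $z_e=s_k(b_e-\frac12)$. By (8), $\|z\|^2-t^2/4=\frac14\sum_kw_k(s_k^2-t^2)$ lies in $[0,3t^2/K]$.
2. Given $\mathbf A$ and the partition, the $z_e$ are independent, centered and bounded by $t$. Hence $\langle z,x\rangle=O_p(t/n)$.
3. Conditioning on $\mu$ gives $\langle x,u\rangle=\|u\|^2+\langle a-p,u\rangle=\|u\|^2+O_p(1/n)$. The average $\|u\|^2$ has mean $\tau$. Its variance is $O(1/n)$, because its terms are bounded and those indexed by disjoint node pairs are independent. Thus $\|u\|^2$ and $\langle x,u\rangle$ both converge to $\tau$ in probability.

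Inserting these estimates into (9) and (10) gives the stated limits. $\square$

## S.2 DISCUSSION OF THE IMPUTATION PARAMETER

The theory of Cheng et al. (2026) treats $\theta$ as a constant, as we have done. Their implementation truncates the fits and, in fold $k$, uses the mean $\theta_k$ of the entries $a_e$ with $e\notin\mathcal S_k$. This mean is $\mathcal F_k$-measurable, and (7) still holds. Lemma 1, Theorem 1 and Theorem 2(i)–(ii) therefore remain valid with the same proofs.

The counterexample with $t=1$ and the linear graphon also remains valid. For any $\theta_k\in[0,1]$, formula (1) sends ones to values at least one and zeros to values at most zero. The truncated fit is therefore $\mathbf A^{[-k]}$, so $Q_K\le2/K$ and $V_K=\|b-a\|^2$.

Let $\bar a$ be the network density. Then $\max_k|\theta_k-\bar a|\le2/K$, and $\bar a\overset p\to1/2$ by the variance argument in step 3 above. Given $\mathbf A$ and the partition, the variables $(b_e-a_e)^2$ are independent Bernoulli variables, with mean $\theta_k$ or $1-\theta_k$ for $e\in\mathcal S_k$. Hence $V_K\overset p\to1/2$. Neither $L$ nor $\Lambda$ involves $\theta$, so again $\Delta_K\overset p\to1/48$.
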